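# Trained to Zero Loss with Independent Hidden States, DPO Almost Surely Squeezes, and Small-Radius SAM Does Not Stop It in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) tends to *squeeze* next-token distributions onto a single token, and Sharpness-Aware Minimization on the output layer (logits-SAM) has been proposed as a remedy. Existing analyses of this effect concern one update or one instant of training. We study where training ends, for multi-token responses, finitely many pairs with distinct prompts, and a fixed reference policy.

We first consider gradient flow on all parameters of a smooth definable network with polynomially bounded derivatives and an untied linear head. This class includes Transformers with smooth activations. For almost every initialization from which the loss tends to zero, we bound the limiting uncertainty along rejected responses. If the normalized limiting hidden states are linearly independent, then in every pair that keeps a positive share of the loss, the prediction at every rejected position after the first differing token tends to a point mass.

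We then consider the kernel regime, with a nonsingular kernel for the perturbed parameters. For every step size and every radius below a threshold $\rho_*$, full-batch logits-SAM tends to one of finitely many equilibria that do not depend on the radius, and it almost surely collapses in the same sense. For generic kernels its attractors are exactly those of gradient descent. The threshold cannot be enlarged by any constant factor.

## 1 Introduction

DPO (Rafailov et al., 2023) aligns a language model by widening the log-likelihood margin between a preferred and a rejected response. The objective sees only this margin. Where the probability mass goes is left to the optimizer.

The outcome is often unintended. Ren & Sutherland (2025) showed that one negative-gradient step on a softmax moves mass to its most confident other class, which they called the *squeezing effect*. Razin et al. (2025) computed the instantaneous rate at which the preferred response loses probability, which they called *likelihood displacement*. Luo et al. (2026) related squeezing to the Hessian in logit space. They proved that one step of SAM (Foret et al., 2021) on a single softmax squeezes less than one gradient step, and they recommended logits-SAM for DPO.

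Local statements do not determine the result of training. In the actual objective, all positions interact through shared parameters, and the preferred and rejected responses push in opposite directions. The loss is nonconvex and its infimum lies at infinity. We therefore ask: *must DPO end in collapse, and can SAM change where it ends?*

Our answer rests on a sign. Uncertainty along a preferred response contributes positive curvature to the loss, while uncertainty along a rejected response contributes negative curvature. The logits are linear in the output layer, so the backbone adds no term to this block of the Hessian. With independent hidden states, a limit that has not collapsed is therefore unstable.

Our contributions are as follows.

- **Squeezing with feature learning.** For gradient flow on the networks of Assumption 3.1, almost every trajectory with vanishing loss satisfies a limiting variance inequality (Theorem 3.4). Under linear independence of the limiting hidden states, it forces collapse along the rejected response of every pair that keeps a positive share of the loss (Corollary 3.5). The proof uses the non-oscillation theorem of Do et al. (2026).
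- **The limits of logits-SAM.** In the nonsingular kernel regime, for any step size and any radius below $\rho_*$, we prove convergence from every initialization to a finite set of equilibria, and collapse from almost every one (Theorem 3.7). Features may be strongly correlated. For generic kernels the attractors do not depend on the radius (Corollary 3.8).
- **Displacement and sharpness.** We exhibit an attractor, common to all radii below $\rho_*$, at which the preferred response has probability zero. We also show that $\rho_*$ cannot be enlarged by any constant factor (Section 4).

## 2 Preliminaries

### 2.1 Preference optimization

**Contexts.** There are $n$ preference pairs with distinct prompts, over a vocabulary of size $V$. In each pair, neither response is a prefix of the other. A *context* $c$ is a prompt together with a response prefix. It has logits $z_c\in\mathbb R^V$ and prediction $p_c=\operatorname{softmax}(z_c)$.

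The responses of pair $i$ first differ at the *branch context* $b_i$, where their next tokens are $j_i^+\neq j_i^-$. The later contexts of the preferred response form the set $P_i$, and those of the rejected response form $R_i$. We call these *preferred* and *rejected contexts*, and write $y_c$ for the token that follows $c$. The vector $z$ collects the logits of all branch, preferred and rejected contexts.

**The DPO objective.** The shared prefix cancels from the margin, so the margin and the loss are

$$
m_i=z_{b_i}(j_i^+)-z_{b_i}(j_i^-)+\sum_{c\in P_i}\log p_c(y_c)-\sum_{c\in R_i}\log p_c(y_c)-r_i,\qquad L=\sum_{i=1}^n\ell(\beta m_i).
$$

Here $\ell(x)=\log(1+e^{-x})$, $\beta>0$, and the constant $r_i$ comes from the reference policy. Put

$$
\sigma_i=\frac1{1+e^{\beta m_i}},\qquad S=\sum_i\sigma_i,\qquad \lambda_i=\frac{\sigma_i}{S}.
$$

As $L\to0$, the weight $\lambda_i$ is asymptotically pair $i$'s share of the loss. The gradient $g^i=\nabla_zm_i$ is supported on the contexts of pair $i$. Its blocks are the *residuals*

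$$
g_{b_i}=e_{j_i^+}-e_{j_i^-},\qquad g_c=e_{y_c}-p_c\ \ (c\in P_i),\qquad g_c=p_c-e_{y_c}\ \ (c\in R_i).
$$

### 2.2 Sharpness-aware minimization

Let $\Pi$ be the orthogonal projection onto the parameters that are perturbed. With step size $\eta>0$ and radius $\rho\ge0$, the full-batch update is

$$
\theta_{t+1}=\theta_t-\eta\nabla L(\tilde\theta_t),\qquad \tilde\theta_t=\theta_t+\rho\,\nu(\theta_t),\qquad \nu=\frac{\Pi\nabla L}{\|\Pi\nabla L\|}. \tag{1}
$$

This is gradient descent (GD) if $\rho=0$, SAM if $\Pi=I$, and logits-SAM if $\Pi$ selects the output layer.

## 3 Long-time dynamics in logit space

### 3.1 Setting

We study two models. The first allows feature learning.

**Assumption 3.1 (Smooth backbone).** The parameters are $\theta=(W,\xi)$, and $z_c=W\phi_c(\xi)$ with $W\in\mathbb R^{V\times d}$. The hidden states $\phi_c$ are $C^\infty$ and definable in an o-minimal structure containing $\exp$. They and their first three derivatives grow at most polynomially.

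This covers Transformers of any width and depth with an untied head, softmax attention, GELU or SiLU activations, and normalization layers with a positive stabilizing constant. Definability follows from Wilkie (1999).

**Assumption 3.2 (Kernel regime).** The logits are $z=z^0+J\theta$, and $J\Pi$ is surjective.

For a frozen backbone, with $\theta=W$ and $\Pi=I$, this says that the $\phi_c$ are linearly independent. The same condition suffices for logits-SAM on a network linearized in all its parameters.

Throughout, the reference policy is fixed and "almost every" refers to Lebesgue measure on the initial parameters. This covers a start at the reference parameters plus arbitrarily small Gaussian noise. It does not cover a start exactly at the reference parameters.

Bars denote limits, and $\bar g_c,\bar g^i$ are the residuals formed from the $\bar p_c$. Pair $i$ is a *support pair* if $\bar\lambda_i>0$. There is always at least one.

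### 3.2 Theory

Differentiating the loss twice gives the following identity.

**Proposition 3.3 (Signed curvature).** For every logit perturbation $\zeta=(\zeta_c)$,

$$
\nabla_z^2L[\zeta,\zeta]=\beta S\sum_i\lambda_i\Big[\beta(1-\sigma_i)\langle g^i,\zeta\rangle^2+\sum_{c\in P_i}\operatorname{Var}_{p_c}(\zeta_c)-\sum_{c\in R_i}\operatorname{Var}_{p_c}(\zeta_c)\Big].
$$

Our first theorem says that, in the limit, the last sum cannot dominate in any direction available to the head.

**Theorem 3.4 (Limiting variance inequality).** Under Assumption 3.1, let $\dot\theta=-\nabla L(\theta)$. For almost every $\theta(0)$ such that $L(\theta(t))\to0$, the limits $\bar\lambda_i$, $\bar p_c$ and $\bar\phi_c=\lim\phi_c/\max_{c'}\|\phi_{c'}\|$ exist. Moreover, for every $X\in\mathbb R^{V\times d}$, with $\zeta_c=X\bar\phi_c$,

$$
\sum_i\bar\lambda_i\sum_{c\in R_i}\operatorname{Var}_{\bar p_c}(\zeta_c)\;\le\;\sum_i\bar\lambda_i\Big[\sum_{c\in P_i}\operatorname{Var}_{\bar p_c}(\zeta_c)+\beta\langle\bar g^i,\zeta\rangle^2\Big]. \tag{2}
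$$

The hypothesis $L\to0$ holds as soon as $L$ falls below a positive threshold that does not depend on the architecture.

**Corollary 3.5 (Squeezing).** In the situation of Theorem 3.4, let $c$ be a rejected context of a support pair $i$.

1. Suppose that each of $\bar\phi_c$ and $\bar\phi_{b_i}$ lies outside the span of all the other limiting hidden states. Then $\bar p_c$ is a point mass.
2. Let $j,k$ be distinct tokens other than $y_c$. Suppose that $\bar\phi_c$ lies outside the span of those $\bar\phi_{c'}$, $c'\ne c$, for which $\bar g_{c'}(j)\neq0$ or $\bar g_{c'}(k)\ne0$. Then $\bar p_c(j)\,\bar p_c(k)=0$.

Part 2 involves only the contexts whose residuals touch the two tokens. It can therefore apply when the number of contexts far exceeds $d$.

In the kernel regime we can describe the limits explicitly and include SAM. For a parameter direction $w$, define the asymptotic margin

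$$
\mu_i(w)=(Jw)_{b_i}(j_i^+)-(Jw)_{b_i}(j_i^-)-\sum_{c\in P_i}\operatorname{gap}_c(w)+\sum_{c\in R_i}\operatorname{gap}_c(w),
$$

where $\operatorname{gap}_c(w)=\max_j(Jw)_c(j)-(Jw)_c(y_c)$.

**Definition 3.6 (Equilibrium).** A vector $w$ is an *equilibrium* if $w=J^\top\sum_i\bar\lambda_i\bar g^i$, where

- $\bar\lambda$ is a probability vector supported on $\arg\min_i\mu_i(w)$, and
- for every support pair $i$ and every $c\in P_i\cup R_i$, the distribution $\bar p_c$ is supported on $\arg\max_j(Jw)_c(j)$.

It is *pure* if $\bar p_c$ is a point mass at every rejected context of every support pair. It is *strict* if $(Jw)_c$ has a unique maximizer at every rejected context of every pair.

Since $J^\top$ is injective, $w$ determines $\bar\lambda$ and these $\bar p_c$. Strict equilibria are pure. The definition involves neither $\rho$, $\eta$, $\beta$ nor the reference policy.

Define the critical radius by $\rho_*=1/\sup_\theta\|D\nu(\theta)\|$, where matrix norms are operator norms. If each pair has at most $N$ contexts and $s_{\min}$ denotes the least nonzero singular value, then

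$$
\rho_*\ \ge\ \frac{2\sqrt2\; s_{\min}(J\Pi)}{\|J\Pi\|\,\|J\|\,(1+4\beta N)}. \tag{3}
$$

**Theorem 3.7 (Limits of GD and logits-SAM).** Under Assumption 3.2 there are finitely many equilibria, all nonzero. Run (1) with any $\eta>0$ and any $0\le\rho<\rho_*$.

1. For every $\theta_0$ we have $L(\theta_t)=\Theta(1/t)$, and there is an equilibrium $w$ such that
$$\frac{\theta_t}{\log t}\to\frac{w}{\beta\|w\|^2}.$$
At each preferred or rejected context of a support pair, $p_c(\tilde\theta_t)\to\bar p_c$. The unperturbed prediction $p_c(\theta_t)$ converges to a distribution with the same support, and to $\bar p_c$ itself if $\Pi=I$.
2. For almost every $\theta_0$, the equilibrium $w$ is pure.
3. Every strict equilibrium is reached from a nonempty open set of initializations. If GD reaches a strict equilibrium from $\theta_0$, then (1) reaches the same one from $\theta_0$ for all sufficiently small $\rho$.

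**Corollary 3.8 (SAM has the attractors of GD).** Under Assumption 3.2, suppose that $K=JJ^\top$ lies outside a certain null set of positive definite matrices. Then for all $\eta>0$ and $0\le\rho<\rho_*$, the equilibria reached from a set of positive measure are exactly the pure ones. For almost every $\theta_0$, every rejected context of every pair satisfies $1-\max_jp_c(j)=t^{-\gamma_c+o(1)}$, where $\gamma_c>0$ depends only on $Jw$, $\|w\|$ and $\beta$.

All proofs are in Appendix A.

### 3.3 From theory to practice

**Where the mass goes.** For a frozen backbone, the equilibrium condition at a preferred context $c$ of a support pair $i$ is the optimality condition of a Euclidean projection onto the simplex:

$$
\bar p_c=\operatorname{Proj}\Big(e_{y_c}+\sum_{c'\neq c}\frac{\bar\lambda_{i(c')}\langle\phi_c,\phi_{c'}\rangle}{\bar\lambda_i\|\phi_c\|^2}\,\bar g_{c'}\Big),
$$

where $i(c')$ is the pair containing $c'$. In the limit, the softmax thus becomes an argmax at rejected contexts and a sparsemax (Martins & Astudillo, 2016) at preferred ones. Tokens that win at rejected contexts enter the preferred predictions through the feature correlations.

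**What SAM can do.** In the kernel regime and below $\rho_*$, logits-SAM may alter the transient and select a different equilibrium. If $\Pi\neq I$, it may also tilt the limiting predictions within their supports. It cannot prevent collapse. This is consistent with the one-step inequality and the finite-budget gains of Luo et al. (2026).

**Scope.** Our results are asymptotic, and parameters grow at most logarithmically in time. We make no claim about a particular training budget, minibatches or Adam. The null set in Corollary 3.8 may contain structured kernels such as those of a frozen backbone, although Theorem 3.7 applies to them.

## 4 Examples

Both examples have one pair, a frozen backbone and $\Pi=I$.

**Proposition 4.1 (Complete displacement).** Let each response have $k$ tokens after the first differing one. Suppose that these $2k+2$ tokens are distinct, and let $\star$ be another token. Let the hidden states be unit vectors with pairwise inner product $\alpha\in(0,1)$, and assume

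$$k>\frac{2-\alpha}{\alpha(1-\alpha)}.$$

For every $\eta>0$ and $\rho<\rho_*$, there is a nonempty open set of initializations from which:

- $p_c(\star)\to1$ at the branch context and at all rejected contexts, so the probability of the preferred response tends to zero;
- $p_c(y_c)\to(2-\alpha)/(2-\alpha+\alpha k)$ at all preferred contexts.

For $\alpha=1/2$, the condition is $k\ge7$.

**Proposition 4.2 (The threshold is sharp).** For every $\kappa>1$ there are an instance of Assumption 3.2, a step size and a radius $\rho\le\kappa\rho_*$ with the following property. From a nonempty open set of initializations, the prediction at a rejected context of a support pair tends to $(1/2,1/2,0)$.

## 5 Related work

**Squeezing effect and likelihood displacement.** The closest works are the local analyses of Ren & Sutherland (2025), Razin et al. (2025) and Luo et al. (2026). Our use of the Hessian's head block follows the parameter–logit correspondence of Luo et al. Yuan et al. (2024) study the entanglement of preferred and rejected gradients. Fisch et al. (2024) show that DPO has degenerate global optima over unrestricted policies.

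Li et al. (2026) observe collapse onto one token, driven by a common component of the hidden states, as in Proposition 4.1. They see it for losses that demand large margins, and not for standard DPO within their training budgets.

**Implicit bias.** Convergence to max-margin or KKT directions is known for linear and homogeneous classifiers (Soudry et al., 2018; Lyu & Li, 2020; Ji & Telgarsky, 2020). Cai et al. (2025) prove directional convergence for near-homogeneous models under the exponential loss, after strong separation. The kernel-regime margins are near-homogeneous. However, a limiting direction does not determine a softmax at tied logits, and the gradient assumption in their KKT theorem fails at such ties. Ties are the main subject here.

We borrow the normalized-margin argument from these works. To handle arbitrary step sizes we use the perceptron argument of Novikoff (1962).

**Sharpness-aware minimization and saddles.** For linear classifiers, the SAM flow has the same max-margin direction as GD (Moon et al., 2026). GD almost surely avoids finite strict saddles (Lee et al., 2016), whereas SAM can be attracted to them (Kim et al., 2023; Compagnoni et al., 2023). Proposition 4.2 is an instance of that attraction at infinity.

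## 6 Conclusion

Uncertainty along a rejected response is negative curvature of the DPO loss. When the loss vanishes and the limiting hidden states are independent, gradient flow almost surely removes this uncertainty from every support pair, for any backbone satisfying Assumption 3.1. In the nonsingular kernel regime, logits-SAM below the critical radius has the same equilibria as GD and collapses too. Whether this holds for logits-SAM with feature learning remains open.

## A Formal proofs

**Notation.** The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Put

$$F=-\beta^{-1}\log L,\qquad g=\sum_i\lambda_ig^i,\qquad H(p)=\operatorname{Diag}(p)-pp^\top.$$

Then $\nabla_zF=(S/L)g$ and $\|H(p)\|\le1/2$.

### A.1 Elementary estimates

The Hessian $\nabla^2_zm_i$ is block diagonal, with blocks $-H(p_c)$ on $P_i$ and $H(p_c)$ on $R_i$. Together with $\ell'(\beta m_i)=-\sigma_i$ and $\ell''(\beta m_i)=\sigma_i(1-\sigma_i)$, this proves Proposition 3.3. All $z$-derivatives of $m_i$ of positive order are bounded, and $|\ell^{(k)}|\le C_k\ell$. Hence $\|\nabla_z^kL\|\le C_kL$.

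For a single softmax $p$ with logits $x$,

$$\log p(y)-\langle e_y-p,x\rangle=\sum_jp(j)\log p(j),\qquad (H(p)x)(j)=p(j)\Big(\log p(j)-\sum_kp(k)\log p(k)\Big).$$

Both expressions are bounded. Therefore, uniformly in $z$,

$$
m_i=\langle g^i,z\rangle+O(1),\qquad (\nabla_z^2m_i)\,z=O(1). \tag{4}
$$

On the set $\{L\le\log2\}$ we have $m_i\ge0$, so $e^{-\beta m_i}/2\le\sigma_i\le e^{-\beta m_i}$. Also $\sigma_i=1-e^{-\ell(\beta m_i)}$. On this set, therefore,

$$
1-L/2\le S/L\le1,\qquad \beta m_i=\beta F-\log\lambda_i+O(1). \tag{5}
$$

Taking the minimum over $i$, and then the $\lambda$-average, gives

$$
F=\min_im_i+O(1)=\langle g,z\rangle+O(1). \tag{6}
$$

The constants depend only on the data, $\beta$ and the $r_i$.

### A.2 Proofs of Theorem 3.4 and Corollary 3.5

We use the following result.

**Theorem A.1 (Do et al., 2026, Theorem 1.1).** Let $U\subseteq\mathbb R^k$ be open. Let $f\in C^1(U)$ and $A\subseteq U$ be definable in an o-minimal structure. If $x:I\to U$ is $C^1$ on an interval and $x'=\nabla f(x)$, then $x^{-1}(A)$ is a finite union of points and intervals.

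The flow exists for all $t\ge0$, because $\|\theta(t)-\theta(0)\|^2\le tL(\theta(0))$. The curve $(t,\theta(t))$ is a gradient trajectory of the potential $t-L(\theta)$. Applying Theorem A.1 to superlevel sets gives:

> **(NO)** Every definable function of $(t,\theta(t))$ has a limit in $[-\infty,\infty]$. If the function is smooth, its derivative along the curve eventually has constant sign, so it is eventually monotone.

Write $\tau=\log t$, $x(\tau)=\theta(e^\tau)$ and $\Lambda=\max_c\|\phi_c\|^2$. Dots denote $t$-derivatives and primes denote $\tau$-derivatives.

**Lemma A.2 (Growth).** There is $L_0>0$, independent of the architecture, such that every trajectory reaching $L<L_0$ satisfies

$$L=O(1/t),\qquad \|x(\tau)\|=O(\tau),\qquad \liminf_{t\to\infty} tL\Lambda>0.$$

*Proof.* By (5), (6) and the boundedness of $LF$, on $\{L\le\log2\}$ we have

$$\langle W,\nabla_WF\rangle=(S/L)\langle g,z\rangle\ge F-C_0.$$

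Choose $L_0\le\log2$ so that $L<L_0$ implies $F>C_0$. Once $L<L_0$ holds it persists, and $W\neq0$.

Put $a=\langle W,\nabla_WF\rangle/\|W\|$, so that $a\ge(F-C_0)/\|W\|$. Since $\dot\theta=\beta L\nabla F$,

$$\dot F\ge\beta La^2=a\,\frac{d\|W\|}{dt}\ge\frac{F-C_0}{\|W\|}\,\frac{d\|W\|}{dt}.$$

Thus $(F-C_0)/\|W\|$ is nondecreasing, and $\|\nabla F\|\ge a\ge\kappa$.

It follows that $\frac{d}{dt}(1/L)=\beta^2\|\nabla F\|^2\ge\kappa$, so $L=O(1/t)$. Also $\|\dot\theta\|=\dot F/\|\nabla F\|\le C\dot F$, so $\|\theta\|=O(F)$. Polynomial growth of $\nabla F$ now gives $\frac d{dt}e^{\beta F}\le CF^C$. As $F$ is increasing, $e^{\beta F}\le CtF^C$ for large $t$. Hence $F=\Theta(\tau)$ and $\|x\|=O(\tau)$.

By (6), $\kappa\tau\le F\le C(1+\|W\|\sqrt\Lambda)$, so eventually $\Lambda\ge\kappa\tau^2/\|x\|^2$. Since $\Lambda$ is polynomially bounded in $\|x\|$, eventually $\|x\|\ge\tau^\gamma$ for some $\gamma>0$.

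By (NO), $F'$ has a limit, and it is finite because $F=O(\tau)$. Thus $\|x'\|^2=\beta\,tL\,F'\le C\,tL$, and

$$tL\Lambda\ \ge\ \kappa\,\frac{\tau^2\|x'\|^2}{\|x\|^2}\ \ge\ \kappa\,\big(\tau(\log\|x\|)'\big)^2.$$

By (NO), $\tau(\log\|x\|)'$ has a limit. By l'Hôpital's rule it equals $\lim\log\|x\|/\log\tau\ge\gamma$. ∎

We next prove the form of saddle avoidance that we need. The argument compares the expansion of the flow with the number of distinguishable trajectories, in the spirit of the entropy inequality of Ruelle (1978).

**Lemma A.3.** For almost every $\theta(0)$ with $L\to0$, the least eigenvalue of $t\nabla^2L(\theta(t))$ has a limit in $[0,\infty]$.

*Proof.* Put $B(\tau,y)=-e^\tau\nabla^2L(y)$. By (NO), each ordered eigenvalue of $B(\tau,x(\tau))$ has a limit. Call a trajectory *bad* if $L\to0$ and the largest of these limits is positive.

**(1) Properties of a bad trajectory.** There is a rational $a>0$ such that, for large $\tau$, the spectrum of $B(\tau,x(\tau))$ avoids $(a,4a)$ and meets $[4a,\infty)$. Let $\Gamma(\tau)$ be the spectral projector for the eigenvalues above $2a$. It is bounded, and $\Gamma'$ has a limit by (NO). Hence $\Gamma'\to0$.

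Every coordinate of every derivative $x^{(k)}$ is eventually monotone by (NO). A monotone derivative $f'(\tau)$ lies between the difference quotients of $f$ on $[\tau/2,\tau]$ and $[\tau,2\tau]$. Starting from $x=O(\tau)$, induction gives $x^{(k)}=O(\tau^{1-k})$.

Both $\|\nabla\log L\|$ and $\|\nabla^3L\|/L$ grow polynomially. Fix an integer $M$ larger than their degrees of growth. Since $\|x\|=O(\tau)$ and $e^\tau L=O(1)$, the oscillation of $B(\tau,\cdot)$ on the ball of radius $\tau^{-M}$ about $x(\tau)$ tends to zero.

**(2) Countable decomposition.** Put $k=2M+3$. Fix a rational $a>0$, an integer $A$, an integer $l_0$ that is large in terms of $A$, and a vector $\psi$ from a countable dense subset of the unit sphere. Let $Z$ be the set of points $x(l_0^2)$ whose trajectories satisfy $\|\Gamma(l_0^2)\psi\|^2\ge3/4$ and, for all $\tau\ge l_0^2$:

- $\|x\|\le A\tau$ and $\|x^{(k)}\|\le A\tau^{1-k}$;
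- the spectrum of $B(\tau,x)$ avoids $(a,4a)$, and $\|\Gamma'\|\le a/2$;
- $\|B(\tau,y)-B(\tau,x)\|\le a/2$ whenever $\|y-x\|\le\tau^{-M}$.

Each such $Z$ is closed. By step (1), every bad trajectory passes through one of these countably many sets at the corresponding time. Flow maps are local diffeomorphisms, so it suffices to show that $Z$ is null.

**(3) There are few distinguishable trajectories.** On each window $[l^2,(l+1)^2]$ with $l_0\le l<l_1$, record the values of $x$ at $k$ equally spaced nodes, rounded to a grid of mesh $l^{-2M-1}$. Each window has $l^{O(1)}$ possible records. In total there are $\exp(O(l_1\log l_1))$ records.

Let $\Delta$ be the difference of two trajectories from $Z$ with the same record. By Lagrange interpolation, on window $l$,

$$\|\Delta\|\le C\big(l^{-2M-1}+A\,l^k\,l^{2-2k}\big)=C(1+A)\,l^{-2M-1}\le\tau^{-M}.$$

**(4) Expansion.** For these two trajectories, $\Delta'=(B+E)\Delta$ with $\|E\|\le a/2$, where $B$ and $\Gamma$ are taken along the first one. Put $\Delta_+=\Gamma\Delta$, $\Delta_-=\Delta-\Delta_+$ and $Q=\|\Delta_+\|^2-\|\Delta_-\|^2$. Then

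$$Q'\ge8a\|\Delta_+\|^2-2a\|\Delta_-\|^2-2a\|\Delta\|^2\ge4aQ.$$

If $\Delta(l_0^2)$ is parallel to $\psi$, then $Q(l_0^2)\ge\|\Delta(l_0^2)\|^2/2$. Since $Q(l_1^2)\le1$, we get

$$\|\Delta(l_0^2)\|\le\sqrt2\,e^{-2a(l_1^2-l_0^2)}.$$

Hence $Z$ meets each line parallel to $\psi$ in a set of length at most $\exp(O(l_1\log l_1)-2al_1^2)$. Let $l_1\to\infty$ and apply Fubini's theorem. ∎

*Proof of Theorem 3.4.* The threshold is $L_0$ from Lemma A.2. That lemma also gives $\Lambda>0$ for large $t$, so the limits exist by (NO).

The logits are linear in $W$. Hence the second derivative of $L$ in the direction $(X,0)$ is given by Proposition 3.3 with $\zeta_c=X\phi_c$. Divided by $\beta S\Lambda$, it converges to the right side of (2) minus the left side. By Lemma A.2 and (5), $\liminf tS\Lambda>0$. If (2) fails for some $X$, the least eigenvalue of $t\nabla^2L$ therefore has a negative limit. By Lemma A.3 this happens only for a null set of initializations. ∎

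*Proof of Corollary 3.5.* In each case we suppose that the conclusion fails. We then find $X$ for which the right side of (2) is zero and the left side is positive.

For part 1, we can prescribe $\zeta_c$ and $\zeta_{b_i}$ freely while all other blocks vanish. Choose $\zeta_c$ with positive variance under $\bar p_c$. Then choose $\zeta_{b_i}$ so that $\langle\bar g^i,\zeta\rangle=0$.

For part 2, take $X=a\psi^\top$ with $a=\bar p_c(k)e_j-\bar p_c(j)e_k$. Here $\langle\psi,\bar\phi_c\rangle=1$, and $\psi$ is orthogonal to the hidden states listed in the hypothesis. At $c$ we have $\langle\bar g_c,a\rangle=0$ and $\operatorname{Var}_{\bar p_c}(a)>0$. At an unlisted context $c'\ne c$, the residual vanishes at $j$ and $k$, so $\langle\bar g_{c'},a\rangle=0$. If such a $c'$ is preferred or rejected, then $\bar p_{c'}(j),\bar p_{c'}(k)\in\{0,1\}$, so also $\operatorname{Var}_{\bar p_{c'}}(a)=0$. ∎

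### A.3 Proof of Theorem 3.7, part 1

From now on Assumption 3.2 holds. Put $v=J^\top g$, so that $-\nabla L=\beta Sv$. Write

$$\varepsilon=\rho\nu=-\rho\,\frac{\Pi v}{\|\Pi v\|},\qquad \delta=\rho/\rho_*<1.$$

Then $\|D\varepsilon\|\le\delta$. Differentiating $g$ gives

$$
D_zg=\sum_i\lambda_i\nabla^2_zm_i-\beta\sum_i\lambda_i(1-\sigma_i)(g^i-g)(g^i)^\top. \tag{7}
$$

**Proof of (3).** The $g^i$ have disjoint supports, and $2\le\|g^i\|^2\le2N$. Let $G$ be the matrix with columns $g^i$. The second sum in (7) equals $GH(\lambda)\operatorname{Diag}(1-\sigma)G^\top$, and $\|H(\lambda)\|\le\max_i\lambda_i$. Hence

$$\|D_zg\|\le(\tfrac12+2\beta N)\max_i\lambda_i,\qquad \|\Pi v\|\ge\sqrt2\,s_{\min}(J\Pi)\max_i\lambda_i.$$

Now (3) follows from $\|D\nu\|\le\|\Pi Dv\|/\|\Pi v\|$.

In particular, $\|\Pi v\|$ is bounded away from zero. All derivatives of positive order of $F$, $v$ and $\varepsilon$ are therefore bounded.

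**Two estimates.** Apply (7) to $J\theta=z-z^0$. By (4) and (5), on $\{L\le\log2\}$,

$$\beta(1-\sigma_i)\langle g^i,J\theta\rangle=\beta F-\log\lambda_i+O(1).$$

The term $\beta F$ cancels because $\sum_i\lambda_i(g^i-g)=0$, and $\lambda_i\log\lambda_i$ is bounded. So $Dv(\theta)\theta=O(1)$. Together with (6), this gives

$$
D\varepsilon(\theta)\,\theta=O(1),\qquad F(\theta)=\langle v(\theta),\theta\rangle+O(1)\qquad\text{on }\{L\le\log2\}. \tag{8}
$$

Let $\omega$ range over the choices of a pair $i$ and of one token $j_c$ for each $c\in P_i\cup R_i$. Let $a_\omega$ be $g^i$ with each $p_c$ replaced by $e_{j_c}$, and put $q_\omega=\lambda_i\prod_cp_c(j_c)$. Then $g=\sum_\omega q_\omega a_\omega$. Substituting $\log p_c(y_c)=z_c(y_c)-z_c(j_c)+\log p_c(j_c)$ into $m_i$ and using (5), we obtain

$$
|\langle J^\top a_\omega,\theta\rangle-F(\theta)|\le C\big(1+\log(1/q_\omega)\big)\qquad\text{on }\{L\le\log2\}. \tag{9}
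$$

**Finiteness.** An equilibrium has the form $w=\sum_\omega\bar q_\omega J^\top a_\omega$, with $\langle J^\top a_\omega,w\rangle=\min_i\mu_i(w)$ whenever $\bar q_\omega>0$. So $w$ is the point of least norm in the affine hull of these $J^\top a_\omega$, and

$$\min_i\mu_i(w)=\|w\|^2.$$

There are finitely many such hulls. Also $w\ne0$, because some branch block of $\sum_i\bar\lambda_i\bar g^i$ is nonzero. We will use that $m_i(\theta)=\mu_i(\theta)+O(1)$ for all $\theta$.

**The iteration.** Put $h_t=\eta\beta S(\tilde\theta_t)$, $v_t=v(\tilde\theta_t)$ and $F_t=F(\tilde\theta_t)$. Then $h_t\le\eta\beta n$ and $\theta_{t+1}=\theta_t+h_tv_t$. Fix any $s_0\ge1$ and put $s_{t+1}=s_t+h_t$. Whenever $L(\tilde\theta_t)\le\log2$, Taylor's theorem and (5) give

$$
\tilde v_t:=\frac{\tilde\theta_{t+1}-\tilde\theta_t}{h_t}=(I+D\varepsilon(\theta_t))v_t+O(h_t),\qquad F_{t+1}-F_t=h_t\langle v_t,\tilde v_t\rangle+O(h_t^2). \tag{10}
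$$

We prove part 1 in five steps.

**(1) The loss tends to zero.** Choose $\theta^\circ$ such that $J\theta^\circ$ equals one at the coordinates $(b_i,j_i^+)$ and zero elsewhere. Then $\langle v,\theta^\circ\rangle=1$ everywhere, so $s_t-s_0=\langle\theta_t-\theta_0,\theta^\circ\rangle$.

By (4), $\|\theta_{t+1}\|^2-\|\theta_t\|^2=2\eta\beta\sum_i\sigma_im_i+O(1)$, with the sum evaluated at $\tilde\theta_t$. This is bounded above. Hence $s_t=O(\sqrt t)$ and $\liminf h_t=0$, so $\liminf L(\tilde\theta_t)=0$.

When $L(\tilde\theta_t)$ is below a small constant, we have $L(\theta_t)\le\log2$, and (10) gives

$$F_{t+1}-F_t\ge(1-\delta)h_t\|v_t\|^2-Ch_t^2\ge\kappa h_t.$$

After such a time $T$ the loss at $\tilde\theta_t$ decreases, and

$$
h_t\le CL(\tilde\theta_T)e^{-\kappa(s_t-s_T)},\qquad\sum_{t\ge T}h_t^2\le CL(\tilde\theta_T). \tag{11}
$$

Finally, $s_t\to\infty$. Otherwise $\theta_t$ would converge and $h_t$ would have a positive limit.

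**(2) The average velocity converges.** Put

$$u_t=\tilde\theta_t/s_t,\qquad \alpha_t=h_t/s_{t+1},\qquad \mathcal E_t=F_t/s_t-\|u_t\|^2/2.$$

The sequences $u_t$ and $\mathcal E_t$ are bounded, $\sum\alpha_t=\infty$, and $u_{t+1}-u_t=\alpha_t(\tilde v_t-u_t)$. For $t\ge T$, equations (8) and (10) give

$$\mathcal E_{t+1}-\mathcal E_t=\alpha_t\big[\langle v_t-u_t,\tilde v_t-u_t\rangle+O(h_t+1/s_t)\big],$$

$$\tilde v_t-u_t=(I+D\varepsilon(\theta_t))(v_t-u_t)+O(h_t+1/s_t).$$

Since $\alpha_t/s_t=1/s_t-1/s_{t+1}$, it follows that

$$
\mathcal E_{t+1}-\mathcal E_t\ge(1-\delta)\alpha_t\|v_t-u_t\|^2-C\big(h_t^2+1/s_t-1/s_{t+1}\big). \tag{12}
$$

Thus $\sum\alpha_t\|v_t-u_t\|^2<\infty$.

Let $w$ be a limit point of $(u_t)$. We claim that $u_t\to w$ and $v_t\to w$ along a common subsequence. If not, there is $r>0$ such that $\|v_t-u_t\|\ge r$ for all large $t$ with $\|u_t-w\|\le r$. Since $\|u_{t+1}-u_t\|\le C\alpha_t$, each late visit to the ball of radius $r/2$ then adds at least $r^3/(2C)$ to the tail of the series. This is impossible.

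Refine the subsequence so that $\lambda(\tilde\theta_t)$ and all $p_c(\tilde\theta_t)$ converge. Because $\tilde\theta_t=s_tu_t$ and $s_t\to\infty$, their limits have the supports required by Definition 3.6. So $w$ is an equilibrium.

The limit set of $(u_t)$ is therefore finite. It is connected, because $u_{t+1}-u_t\to0$. Hence $u_t\to w$.

**(3) The velocity converges.** At both $\theta_t$ and $\tilde\theta_t$, each $p_c$ puts mass $O(e^{-\kappa s_t})$ outside $\arg\max(Jw)_c$. So the following hold at both points, up to errors $O(e^{-\kappa s_t})$:

- $\langle g^i,Jw\rangle=\mu_i(w)$ and $(\nabla_z^2m_i)Jw=0$;
- $\sigma_i=0$ for all $i$;
- $\lambda_i=0$ unless $\mu_i(w)=\|w\|^2$.

By (7), both $\langle v_t-w,w\rangle$ and $D\varepsilon(\theta_t)w$ are $O(e^{-\kappa s_t})$.

Put $f(\theta)=F(\theta)-\langle w,\theta\rangle$ and $f_t=f(\tilde\theta_t)$. By (6), $f_t=o(s_t)$. By (10),

$$
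f_{t+1}-f_t=h_t\langle v_t-w,\tilde v_t\rangle+O(h_t^2)\ge(1-\delta)h_t\|v_t-w\|^2-C\big(h_t^2+h_te^{-\kappa s_t}\big). \tag{13}
$$

The error terms are summable. So either $f_t$ is bounded or $f_t\to\infty$.

Suppose that $f_t\to\infty$. By (13) and $f_t=o(s_t)$, some subsequence has $v_t\to w$. Refine it so that $q(\tilde\theta_t)\to q^*$. Then $w=\sum_\omega q^*_\omega J^\top a_\omega$, and

$$f_t=\sum_\omega q^*_\omega\big(F_t-\langle J^\top a_\omega,\tilde\theta_t\rangle\big).$$

By (9) this is bounded along the subsequence, a contradiction.

Thus $f_t$ is bounded and $\sum h_t\|v_t-w\|^2<\infty$. Since $\|v_{t+1}-v_t\|\le Ch_t$ and $\sum h_t=\infty$, we conclude that $v_t\to w$. By injectivity of $J^\top$, $g(\tilde\theta_t)$ converges. Its branch blocks give $\lambda\to\bar\lambda$, and its other blocks give $p_c(\tilde\theta_t)\to\bar p_c$ on support pairs.

**(4) Rates.** Now $\tilde v_t\to w$, so $F_{t+1}-F_t=h_t(\|w\|^2+o(1))$. The increments of $1/L(\tilde\theta_t)$ therefore tend to $\eta\beta^2\|w\|^2$. Hence

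$$
tL(\tilde\theta_t)\to\frac1{\eta\beta^2\|w\|^2},\qquad th_t\to\frac1{\beta\|w\|^2},\qquad\frac{\theta_t}{\log t}\to\hat w:=\frac w{\beta\|w\|^2}. \tag{14}
$$

As $F$ is Lipschitz, also $L(\theta_t)=\Theta(1/t)$.

**(5) The unperturbed predictions.** For a support pair, $m_i(\tilde\theta_t+x)-m_i(\tilde\theta_t)$ converges to

$$\bar m_i(x)=\langle g_{b_i},(Jx)_{b_i}\rangle+\Big(\sum_{c\in P_i}-\sum_{c\in R_i}\Big)\Big[(Jx)_c(y_c)-\log\sum_j\bar p_c(j)e^{(Jx)_c(j)}\Big].$$

The other pairs have vanishing weight and Lipschitz margins. Hence

$$\frac{L(\tilde\theta_t+x)}{L(\tilde\theta_t)}\to\bar L(x):=\sum_{i:\bar\lambda_i>0}\bar\lambda_ie^{-\beta\bar m_i(x)}.$$

By the bounds $\|\nabla^kL\|\le C_kL$ and the Arzelà–Ascoli theorem, the convergence is locally uniform with all derivatives. The bound $\|\Pi\nabla L\|\ge\kappa L$ on $\{L\le\log 2\}$ passes to $\bar L$. So $\varepsilon(\tilde\theta_t+\cdot)$ converges in the same sense to the $\delta$-Lipschitz map $\bar\varepsilon=\rho\,\Pi\nabla\bar L/\|\Pi\nabla\bar L\|$.

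The perturbation $\varepsilon_t=\varepsilon(\theta_t)$ satisfies $\varepsilon_t=\varepsilon(\tilde\theta_t-\varepsilon_t)$. It therefore converges to the unique solution of $\varepsilon_\infty=\bar\varepsilon(-\varepsilon_\infty)$. Thus $p_c(\theta_t)$ converges to the distribution proportional to $\bar p_c\,e^{-(J\varepsilon_\infty)_c}$.

Suppose that $\Pi=I$. We have $\nabla\bar L(0)=-\beta w$ and $\bar L(x+aw)=e^{-\beta a\|w\|^2}\bar L(x)$. So $\varepsilon_\infty=-\rho w/\|w\|$. Since $(Jw)_c$ is constant on the support of $\bar p_c$, the limit is $\bar p_c$. ∎

### A.4 Proof of Theorem 3.7, part 2

Fix an equilibrium $w$ that is not pure. It suffices to show that the orbits reaching $w$ start in a null set. Write (1) as $\theta_{t+1}=\theta_t+Y(\theta_t)$.

**(1) The limiting linearization is unstable.** Along any orbit reaching $w$, equation (14) and step (5) above give

$$tY(\theta_t+x)\to\bar Y(x):=-(\beta\|w\|)^{-2}\,\nabla\bar L\big(x-\varepsilon_\infty+\bar\varepsilon(x-\varepsilon_\infty)\big)$$

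locally in $C^1$. The map $\bar Y$ is the same for all these orbits. Its derivative at zero is $M=\bar H(I+A)$, where

$$\bar H=-(\beta\|w\|)^{-2}\nabla^2\bar L(0),\qquad A=D\bar\varepsilon(-\varepsilon_\infty),\qquad \|A\|\le\delta.$$

The form $\nabla^2\bar L(0)[x,x]$ is $\beta$ times the right side minus the left side of (2), with $\zeta=Jx$. Since $J$ is surjective, the choice of $\zeta$ in the proof of Corollary 3.5(1) shows that $\bar H$ has a positive eigenvalue.

The matrix $M$ is similar to $(I+A)\bar H$. Along $\dot x=(I+A)\bar Hx$,

$$\frac d{dt}\langle x,\bar Hx\rangle\ge2(1-\delta)\|\bar Hx\|^2\ge\kappa\langle x,\bar Hx\rangle.$$

Some solution therefore grows exponentially, so $M$ has an eigenvalue with positive real part.

Choose $\gamma>0$ smaller than that real part and different from the real parts of all eigenvalues. Take the difference of quadratic Lyapunov functions on the unstable and stable subspaces of $M-\gamma I$. After scaling, this gives a symmetric matrix $Q$ with a positive eigenvalue such that

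$$
2\langle Qx,Mx\rangle\ge2\gamma\langle Qx,x\rangle+\|x\|^2\qquad\text{for all }x. \tag{15}
$$

**(2) The linearization also governs distant orbits.** Consider the following linear functionals of $x$, for support pairs $i$ and $c\in P_i\cup R_i$:

$$(Jx)_c(j)-(Jx)_c(k)\quad(j,k\in\operatorname{supp}\bar p_c),\qquad\langle\bar g^i,Jx\rangle.$$

The maps $\bar L$ and $\bar Y$ are invariant under translation by their common kernel. Hence $M$ factors through these functionals.

Each functional converges along $\tilde\theta_t-\hat w\log t$. Those of the first kind vanish on $w$, and at $\tilde\theta_t$ they equal $\log(p_c(j)/p_c(k))$ up to a constant. For the second kind, the identity

$$\log p_c(y_c)-\langle e_{y_c}-\bar p_c,z_c\rangle=\sum_j\bar p_c(j)\log p_c(j)$$

shows that $m_i(\tilde\theta_t)-\langle\bar g^i,J\tilde\theta_t\rangle$ converges. Moreover, $\beta m_i(\tilde\theta_t)-\log t$ converges by (14) and $\bar\lambda_i>0$, while $\langle\bar g^i,J\hat w\rangle=1/\beta$.

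Define $\mathcal R_t(\theta)=tY(\theta)-M(\theta-\hat w\log t)$. Since $\varepsilon_t$ converges, $\mathcal R_t(\theta_t)$ converges too.

Fix $\chi=1/(4\|Q\|)$, and choose $r>0$ such that $\|D\bar Y(x)-M\|\le\chi/2$ for $\|x\|\le r$. For a large integer $T$ and a rational vector $y$, let $Z_{T,y}$ be the set of points $\theta_T$ on orbits that reach $w$ and satisfy, for all $t\ge T$,

$$\|\mathcal R_t(\theta_t)-y\|\le\chi r/2,\qquad\sup_{\|x\|\le r}\|D\mathcal R_t(\theta_t+x)\|\le\chi.$$

Every orbit reaching $w$ has $\theta_T\in Z_{T,y}$ for some $T$ and $y$.

Let $\Delta_t$ be the difference of two orbits from the same $Z_{T,y}$. Their values of $\mathcal R_t$ differ by at most $\chi\|\Delta_t\|$. This follows from the second condition if $\|\Delta_t\|\le r$, and from the first otherwise. Hence

$$\|\Delta_{t+1}-\Delta_t-M\Delta_t/t\|\le\chi\|\Delta_t\|/t.$$

**(3) Conclusion.** By (15), for $T$ large and $t\ge T$,

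$$\langle Q\Delta_{t+1},\Delta_{t+1}\rangle\ge(1+2\gamma/t)\langle Q\Delta_t,\Delta_t\rangle.$$

If $\langle Q\Delta_T,\Delta_T\rangle>0$, then $\|\Delta_t\|\ge\kappa t^\gamma$, which contradicts (14). So $\langle Q\Delta,\Delta\rangle\le0$ for every difference $\Delta$ of points in the closure of $Z_{T,y}$. This closure meets each line in a $Q$-positive direction at most once, so it is null.

The update map $\mathrm{id}+Y$ is real analytic. Its Jacobian determinant tends to one along any orbit reaching $w$, so the determinant vanishes only on a null set. Preimages of null sets under the update map are therefore null. A countable union over $T$ and $y$ finishes the proof. ∎

### A.5 Proofs of Theorem 3.7, part 3, and Corollary 3.8

*Proof of part 3.* Let $w$ be strict. Choose $r>0$ so that the closed ball of radius $r$ about $w$ contains no other equilibrium, and so that the maximizer at each rejected context is constant on this ball.

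For $u$ in the ball and a support pair $i$, we have $\mu_i(u)\le\langle\bar g^i,Ju\rangle$. Averaging with $\bar\lambda$ gives $\min_i\mu_i(u)\le\langle w,u\rangle$. Hence

$$\Psi(u):=\min_i\mu_i(u)-\|u\|^2/2\ \le\ \Psi(w)-\|u-w\|^2/2.$$

Suppose that, at some time $T$, $s_T$ is large and $u_T$ is close to $w$. Then $L(\tilde\theta_T)\le Ce^{-\kappa s_T}$. By (6), $\mathcal E_t=\Psi(u_t)+O(1/s_t)$ for $t\ge T$. Thus (11) and (12) give

$$\Psi(u_t)\ge\Psi(u_T)-C/s_T\qquad(t\ge T).$$

So $u_t$ never enters the shell $r/2\le\|u-w\|\le r$. It cannot jump over the shell, because its steps are $O(1/s_T)$. The limit of $u_t$ is an equilibrium in the ball, and hence equals $w$.

The constants are uniform when $\rho$ lies in a compact subset of $[0,\rho_*)$ and $\|\theta_0\|/s_0$ is bounded. The condition at time $T$ is therefore open in $(\theta_0,\rho)$. It holds with $T=0$ for $\theta_0=s_0w$ and large $s_0$. It also holds at large $T$ along any GD orbit reaching $w$. ∎

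*Proof of Corollary 3.8.* We show that for almost every $K$, all pure equilibria are strict.

For a pure equilibrium, $\bar g=\sum_i\bar\lambda_i\bar g^i$ minimizes $\langle g,Kg\rangle$ over the affine hull $\mathcal A$ of the $a_\omega$ with $\bar q_\omega>0$. Also $Jw=K\bar g$. Within each pair, these $a_\omega$ agree on the branch and rejected blocks. There are finitely many hulls of this form, and for each one the minimizer $\bar g(K)$ is a rational function of $K$.

Fix such a hull, with direction space $U$. A vector of $U$ that vanishes on all branch blocks also vanishes on all rejected blocks. Let $\zeta$ equal $e_j-e_k$, with $j\ne k$, on one rejected block and zero elsewhere. Then $\zeta\notin U$.

Take any $g\in\mathcal A$. The coordinates $(b_i,j_i^+)$ sum to one on $\mathcal A$ and to zero on $U$, so $g\notin U$. Hence there is $y\perp U$ with $\langle y,g\rangle>0$ and $\langle y,\zeta\rangle\ne0$. The matrix

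$$K_0=I-\frac{gg^\top}{\|g\|^2}+\frac{yy^\top}{\langle y,g\rangle}$$

is positive definite and satisfies $K_0g=y$. Therefore $\bar g(K_0)=g$.

The rational function $\langle\zeta,K\bar g(K)\rangle$ is thus nonzero at $K_0$, and it vanishes only on a null set. Outside finitely many such sets, every pure equilibrium is strict. The corollary now follows from Theorem 3.7, with $\gamma_c$ the gap between the two largest entries of $(J\hat w)_c$. ∎

### A.6 Proofs for Section 4

*Proof of Proposition 4.1.* Put $q=\alpha k/(2-\alpha+\alpha k)$. Then $\alpha k(1-q)=(2-\alpha)q$. The hypothesis on $k$ is equivalent to $(2-\alpha)q>1$, and it implies $q>\alpha$.

Set $\bar p_c=e_\star$ at rejected contexts and $\bar p_c=(1-q)e_{y_c}+qe_\star$ at preferred ones. Let $w=J^\top\bar g^1$. Then

$$(Jw)_c=(1-\alpha)\bar g_c+\alpha\sum_{c'}\bar g_{c'}.$$

We read off the largest entries.

- At a preferred context, the entries at $y_c$ and $\star$ both equal $q$. All others are at most $\alpha$.
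- At a rejected context, the entry at $\star$ is $1-\alpha+(2-\alpha)q>1$. All others are at most $\alpha$.
- At the branch context, the entry at $\star$ is $(2-\alpha)q>1$. All others are at most $1$.

So $w$ is a strict equilibrium. The Gram matrix is positive definite, and parts 1 and 3 of Theorem 3.7 give the claims. ∎

*Proof of Proposition 4.2.* Take $V=3$, no preferred context, and one rejected context $c$ with $y_c=3$. Let $\phi_b\perp\phi_c$, with $\|\phi_c\|=1$ and $\|\phi_b\|^2=\Lambda$. Then $2\Lambda\le\|v\|^2\le2\Lambda+2$ and $\|Dv\|\le1/2$. Hence $\rho_*\ge2\sqrt{2\Lambda}$.

For the given $\kappa$, fix $\kappa_1\in(1,\kappa)$ and put $\rho=2\kappa_1\sqrt{2\Lambda+2}$. If $\Lambda$ is large, then $\rho\le\kappa\rho_*$.

Let $x=z_c(1)-z_c(2)$, and mark perturbed quantities with a tilde. The update gives

$$\tilde x_t=x_t-\frac\rho{\|v(\theta_t)\|}\big(1-p_c(3)\big)\tanh\frac{x_t}2,\qquad x_{t+1}=x_t+h_t\big(1-\tilde p_c(3)\big)\tanh\frac{\tilde x_t}2.$$

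Suppose that $|x_t|$ and $p_c(3)$ are sufficiently small. The perturbation is bounded, so $\tilde p_c(3)\le1/2$. Since $\rho/\|v\|\ge2\kappa_1$, we have $\tilde x_t=-\gamma_tx_t$, with $\gamma_t$ between two positive constants. For small $\eta$ it follows that $|x_{t+1}|\le(1-\gamma h_t)|x_t|$, for a constant $\gamma>0$.

In the same step, $z_c(3)$ decreases by at least $h_t/2$, while $z_c(1)$ and $z_c(2)$ increase. The smallness conditions therefore persist. As in Section A.3, $\sum h_t=\infty$. Hence $x_t\to0$ and $p_c(3)\to0$. ∎
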